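# Kernel Penalties Match Small Convex Networks in the High-Dimensional Monge Problem with a Strongly Log-Concave Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic Monge problem in $\mathbb R^d$ when the marginal constraint is replaced by a maximum mean discrepancy penalty. Fix $S\ge d+2$. We assume that the target has density at most $S$ with respect to a centered 1-strongly log-concave measure, and that both marginals have fourth moments of order $d^2$. We prove that one fixed Gaussian kernel, with penalty weight $\exp((\varepsilon^{-1}\log S)^{O(1)})$, does as well as the best convex potential of semidefinite size and growth constant at most $S$, up to an error $O(\varepsilon)$ per coordinate. This class contains input-convex networks of any depth. If a strongly convex member of the class is an optimal potential, all near-minimizers of the penalized problem are close to the optimal map. A semidefinite form of the penalty then computes that map from unpaired samples, in time quasi-polynomial in $S$ at fixed accuracy. It also learns the image of the standard Gaussian measure under a 1-Lipschitz gradient of such a potential. An example shows that a superpolynomial weight is necessary.

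## 1 INTRODUCTION

This paper concerns Monge's problem in high dimension. Given probability measures $\mu,\nu$ on $\mathbb R^d$ with finite second moments, one minimizes
$$M(T):=\int|x-T(x)|^2\,d\mu(x)$$
among Borel maps with $\mu\circ T^{-1}=\nu$. We write $W_2^2=W_2^2(\mu,\nu)$ for the least cost of a coupling. If $\mu$ has a density, this cost is attained by a unique map $T^*$, which is the gradient of a convex function (Brenier, 1991).

Saito and Nakano (2024) replace the constraint by a penalty and minimize
$$M_\lambda(T):=M(T)+\lambda\gamma^2(\mu\circ T^{-1},\nu),$$
where $\gamma$ is a maximum mean discrepancy (MMD). They prove convergence as $\lambda\to\infty$, without a rate. The attraction of the method is that $\gamma^2$ can be estimated at a dimension-free rate. The estimation error is multiplied by $\lambda$, however, so the gain depends on how large $\lambda$ has to be.

There is reason to expect a bad answer. The empirical measure of $n$ Gaussian points is at expected squared MMD at most $1/n$ from the Gaussian measure. Its squared Wasserstein distance remains of order $d$ unless $n$ is exponential in $d$. The penalty by itself therefore does not enforce the constraint at any subexponential weight.

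The main competing methods train a convex potential, represented by an input-convex neural network (Amos et al., 2017; Taghvaei and Jalali, 2019; Makkuva et al., 2020). Minimizers of the dual objective over a small class have good statistical rates (Divol et al., 2022), but for networks this minimization is nonconvex. Kernel sums of squares give convex programs, with guarantees that need smoothness growing with $d$ (Muzellec et al., 2021). Moment relaxations are studied by Mula and Nouy (2022), Khoo and Tang (2025) and De Pascale et al. (2026). We know of no earlier algorithm that learns the transport maps of general input-convex networks from unpaired samples in subexponential time, even when one marginal is Gaussian.

Our aim is to show that the transport cost compensates for the weakness of the kernel. We assume that the target is dominated by a multiple of a strongly log-concave measure, and we normalize the fourth moments of both marginals. No shape or smoothness condition is imposed on the source. At any fixed error per coordinate we prove the following.

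- With a quasi-polynomial weight, the penalized value is at least the dual value of every input-convex network of polynomial size and growth. If a strongly convex network of this kind is nearly optimal, every near-minimizer of $M_\lambda$ over all Borel maps is close to $T^*$ (Theorem 2.1).
- The proof gives a sum-of-squares certificate, so a semidefinite program achieves the same accuracy in quasi-polynomial time. For a Gaussian target it also learns the map in the generative direction, when that map is a Lipschitz gradient of such a network (Theorem 2.2).
- A weight $d^{c\log d}$ is necessary for every Gaussian kernel (Theorem 3.1).

The proofs use two ideas from elsewhere. The first is dimension-free polynomial approximation for strongly log-concave measures. It was announced by Bizeul and Klartag, and is proved in arXiv:2612.44755 and arXiv:2612.27425 using the heat flow studied by Klartag and Putterman (2023). Lemma 2.3 is a form of this known result.

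The second is that a positive semidefinite matrix function is close, after smoothing, to a sum of squares of low degree. This theme goes back to Lee et al. (2015) and Hopkins et al. (2017). A strong version on the discrete cube is proved in arXiv:2612.35578 in order to bound the size of semidefinite programs from below; see also Kothari and Lin (2026). Lemma 2.4 is a counterpart for the heat semigroup. We add the passage to non-product measures and convex-set-valued functions in Proposition 2.5, and its use to obtain upper bounds for transport.

Section 2 describes the methods and proves the upper bounds. Section 3 gives the lower bound.

## 2 PENALTY METHOD

### 2.1 Hilbert space embeddings and convex potentials

Fix $\varepsilon\in(0,1/2)$ and an integer $S\ge d+2$, and put
$$N:=\varepsilon^{-1}\log S .$$
The letter $C$ and the symbol $O(1)$ stand for universal constants.

A measure is *$\kappa$-strongly log-concave* if its density is $e^{-\kappa|y|^2/2}$ times a log-concave function. Throughout Section 2 we assume the following.

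**(A)** We have $\int|x|^4d\mu\le5d^2$ and $\int|y|^4d\nu\le5d^2$. Moreover, $\nu\le S\nu_0$ for some centered 1-strongly log-concave probability measure $\nu_0$.

The target $\nu$ itself need not be smooth or unimodal. The coordinates are 1-subgaussian under $\nu_0$, so Jensen's inequality gives
$$\int|y|^2d\nu_0\le d,\qquad \int e^{|y|^2/(4d)}d\nu_0\le\sqrt2. \tag{1}$$

We use the kernel $K(y,y')=e^{-|y-y'|^2/(2d)}$. Its reproducing kernel Hilbert space $\mathcal H$ has the orthonormal basis
$$(d^{|\beta|}\beta!)^{-1/2}\,y^\beta e^{-|y|^2/(2d)},\qquad\beta\in\mathbb N^d. \tag{2}$$
The MMD is $\gamma(\rho,\rho')=\sup_{\|g\|_{\mathcal H}\le1}\int g\,d(\rho-\rho')$. Thus for $g\in\mathcal H$,
$$\int g\,d\rho+\lambda\gamma^2(\rho,\rho')\ge\int g\,d\rho'-\frac{\|g\|_{\mathcal H}^2}{4\lambda}. \tag{3}$$

A set has a *representation of size $S$* if it equals $\{v:\mathcal A(v,u)\succeq0\text{ for some }u\}$, where $\mathcal A$ is an affine map into symmetric matrices of order at most $S$. Let $\mathcal C$ be the class of convex functions $\Psi:\mathbb R^d\to\mathbb R$ such that:

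- $\Psi(0)=0$ and $|\Psi(y)|\le S(1+|y|^2)$;
- $\sup|\Psi-\Psi_1|\le\varepsilon d$ for some convex $\Psi_1$ whose epigraph has a representation of size $S$.

The coefficients of the representation are unrestricted. The first condition implies that subgradients of $\Psi$ at $0$ have length at most $2S$.

For example, an input-convex ReLU network with $m$ units computes
$$u_j=\Big(a_j\cdot y+b_j+\sum_{i<j}c_{ji}u_i\Big)_+,\qquad \Psi(y)=\frac\alpha2|y|^2+a_0\cdot y+b_0+\sum_jc_{0j}u_j,$$
with $\alpha\ge0$ and all $c_{ji}\ge0$. Relaxing each unit to two linear inequalities represents the epigraph with size $2m+d+2$, whatever the depth. Softplus networks are handled by replacing each activation by a maximum of tangent lines. This keeps the size polynomial if the sensitivity of the output to each unit is polynomially bounded.

For $\alpha\in[0,1]$, let $\mathcal C_\alpha$ consist of the $\alpha$-strongly convex members of $\mathcal C$. Write $\Psi^*$ for the Legendre transform. Put $T_\Psi=\nabla\Psi^*$ if $\alpha>0$, and $T_\Psi=0$ if $\alpha=0$. Then
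$$\Psi(y)+\Psi^*(x)-x\cdot y\ge\frac\alpha2|y-T_\Psi(x)|^2. \tag{4}$$
The dual value and the duality gap of $\Psi$ are
$$D(\Psi):=\int(|x|^2-2\Psi^*)\,d\mu+\int(|y|^2-2\Psi)\,d\nu,\qquad\Delta(\Psi):=W_2^2-D(\Psi)\ge0.$$
The gap vanishes exactly when $\Psi$ is an optimal potential. If $\mu$ has a density, integrating (4) along $T^*$ gives
$$\alpha\|T^*-T_\Psi\|^2_{L^2(\mu)}\le\Delta(\Psi). \tag{5}$$

### 2.2 Proposed methods

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent. The first method is that of Saito and Nakano, with the kernel above. It minimizes
$$\hat M_\lambda(T):=\frac1n\sum_i|X_i-T(X_i)|^2+\lambda\bar\gamma^2,$$
where $\bar\gamma^2$ is the unbiased estimator of the squared MMD between the samples $(T(X_i))$ and $(Y_i)$ (Gretton et al., 2012). Since $0\le K\le1$, it differs by at most $2/n$ from the squared MMD between the two empirical measures.

The second method is a convex relaxation. Let $\mathcal P_k$ be the space of polynomials in $z\in\mathbb R^d$ of degree at most $k$. Let $\mathcal E_k$ be the set of linear functionals $\ell$ on $\mathcal P_{2k}$ with $\ell(1)=1$ and $\ell(p^2)\ge0$ for all $p\in\mathcal P_k$. It contains all point evaluations, and its members satisfy $\ell(p)^2\le\ell(p^2)$. We apply $\ell$ entrywise to vectors and matrices.

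Replacing the point $T(X_i)$ by $\ell_i\in\mathcal E_k$, we minimize
$$\frac1n\sum_i\ell_i(|X_i-z|^2)+\lambda\sum_{|\beta|\le2k}\Big(\frac1n\sum_i\big(\ell_i(z^\beta)-Y_i^\beta\big)\Big)^2. \tag{6}$$
The penalty in (6) is the squared MMD of a polynomial kernel.

> **Algorithm 1.** Semidefinite penalty method.
>
> **Data:** the samples, a degree $k$ and a weight $\lambda$.
>
> 1. Find $\ell_1,\dots,\ell_n$ minimizing (6) within $\varepsilon$. Return the value $\hat v$ attained.
> 2. To evaluate the transport map at $x$, replace $X_I$ by $x$ for a uniformly random index $I$. Run step 1 and return $\hat T(x)=\ell_I(z)$.
> 3. If $\nu$ is standard Gaussian, let $h_\beta$ be the orthonormal Hermite polynomials. Using the solution from step 1, return as $\hat T^-(y)$ the projection onto the centered ball of radius $2S/\varepsilon$ of
> $$\sum_{|\beta|\le k}(1+2\varepsilon^2)^{-|\beta|}\Big(\frac1n\sum_iX_i\,\ell_i(h_\beta)\Big)h_\beta(y).$$

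The algorithm uses neither $\nu_0$ nor a network architecture.

### 2.3 Theoretical results

**Theorem 2.1.** *There is a universal constant $C_0$ with the following property. Assume (A), and let $\lambda\ge\exp(N^{C_0})$. Then for every $\Psi\in\mathcal C_\alpha$ and every Borel map $T$,*
$$M_\lambda(T)\ge D(\Psi)+\frac\alpha2\|T-T_\Psi\|_{L^2(\mu)}^2-C\varepsilon d. \tag{7}$$
*Suppose further that $\mu$ has a density and $\alpha>0$. If $M_\lambda(T)\le\inf M_\lambda+\varepsilon d$, then*
$$\|T-T^*\|^2_{L^2(\mu)}\le\frac{6\Delta(\Psi)+C\varepsilon d}{\alpha}. \tag{8}$$
*If $n\ge\lambda/\varepsilon$ and a data-dependent map $T$ satisfies $\hat M_\lambda(T)\le\hat M_\lambda(T^*)+\varepsilon d$, then the right side of (8) also bounds $\mathbb E\,\frac1n\sum_i|T(X_i)-T^*(X_i)|^2$.*

**Theorem 2.2.** *There are universal constants $C_1,C_2$ with the following property. Assume (A), and take $k=\lceil N^{C_1}\rceil$, $\lambda=\lceil\exp(N^{C_2})\rceil$ and $n=\lambda^2$. Then Algorithm 1 runs in expected time $\exp(N^{O(1)})$, and the following hold.*

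*(a) For every $\Psi\in\mathcal C$, we have $\mathbb E|\hat v-W_2^2|\le\Delta(\Psi)+C\varepsilon d$.*

*(b) If $\mu$ has a density and $\Psi\in\mathcal C_\alpha$ with $\alpha>0$, then $\mathbb E\|\hat T-T^*\|^2_{L^2(\mu)}$ is at most the right side of (8).*

*(c) Let $\nu$ be standard Gaussian and $\mu=\nu\circ(\nabla\Psi)^{-1}$, where $\Psi\in\mathcal C$ has a 1-Lipschitz gradient. Then*
$$\mathbb E\,W_2^2\big(\nu\circ(\hat T^-)^{-1},\mu\big)\le\mathbb E\|\hat T^--\nabla\Psi\|^2_{L^2(\nu)}\le C\varepsilon d .$$

For $S=d^{O(1)}$ and $\varepsilon\ge(\log d)^{-O(1)}$, the weight, the sample size and the running time are all $\exp((\log d)^{O(1)})$.

### 2.4 Polynomial approximation with values near a convex set

Let $\mathcal N_t$ be the centered Gaussian measure with covariance $tI$. Put $P_tf=f*\mathcal N_t$ and $\omega_t=\omega*\mathcal N_t$. The operator $P_t$ preserves $\mathcal P_k$ and is a contraction from $L^2(\omega_t)$ to $L^2(\omega)$. If $\omega$ is $1/a$-strongly log-concave, then $\omega_t$ is $1/(a+t)$-strongly log-concave.

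For a matrix, $|A|$ is the Hilbert–Schmidt norm. For a polynomial, $\|p\|_*$ is the sum of the absolute values of its coefficients. This norm is submultiplicative.

We use two standard facts. If $\omega$ is a log-concave probability measure and $p$ is a scalar- or matrix-valued polynomial of degree at most $k$, then
$$\|p\|_{L^q(\omega)}\le(Cq)^k\|p\|_{L^1(\omega)},\qquad q\ge1 \tag{9}$$
(Carbery and Wright, 2001). Parseval's identity for Hermite polynomials gives
$$P_t(p^2)=\sum_\beta\frac{t^{|\beta|}}{\beta!}(\partial^\beta P_tp)^2. \tag{10}$$

The next lemma is known, as explained in Section 1. We include a proof of the form we need.

**Lemma 2.3.** *Let $\omega$ be a $\frac12$-strongly log-concave probability measure, let $0<h\le1$, and let $\varphi$ be bounded and Borel. The distance in $L^2(\omega)$ from $P_h\varphi$ to $\mathcal P_k$ is at most $e^{-hk/5}\|\varphi\|_{L^2(\omega_h)}$.*

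**Proof.** We may assume that $\omega$ has compact support. Indeed, conditioning on growing balls preserves the hypothesis, and the finitely many integrals that determine the distance converge.

Let $g$ be the component of $P_h\varphi$ orthogonal to $\mathcal P_k$, and suppose $g\ne0$. Let $p_t$ be the density of $\omega_t$, and set
$$u_t=\frac{(g\omega)*\mathcal N_t}{p_t},\qquad\phi(t)=\int u_t^2\,d\omega_t\in\big(0,\|g\|^2_{L^2(\omega)}\big].$$
Since $\|g\|^2=\int u_h\varphi\,d\omega_h$, it suffices to show that $\phi(h)\le(1+h/2)^{-k-1}\|g\|^2$.

We have $\partial_tu=\frac12\Delta u+\nabla\log p_t\cdot\nabla u$. The function $u_t$ and its spatial derivatives are bounded, locally uniformly in $t>0$, so we may integrate by parts. With $H=-\nabla^2\log p_t\succeq(2+t)^{-1}I$, this gives
$$\phi'=-\int|\nabla u|^2d\omega_t,\qquad\phi''=\int\big(|\nabla^2u|^2+2\nabla u\cdot H\nabla u\big)d\omega_t.$$
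Put $L_tu=\Delta u+\nabla\log p_t\cdot\nabla u$. Bochner's formula and the Cauchy–Schwarz inequality give
$$\int\big(|\nabla^2u|^2+\nabla u\cdot H\nabla u\big)d\omega_t=\int(L_tu)^2d\omega_t\ge\frac{\phi'^2}{\phi}.$$
Hence $\phi''\ge\phi'^2/\phi-\phi'/(2+t)$. In other words, $(2+t)(\log\phi)'$ is nondecreasing.

For $t\ge1$, the substitution $y=\sqrt t\,v$ gives
$$\phi(t)=\int\frac{\big(\int g(x)e^{v\cdot x/\sqrt t-|x|^2/(2t)}d\omega(x)\big)^2}{\int e^{v\cdot x/\sqrt t-|x|^2/(2t)}d\omega(x)}\,d\mathcal N_1(v).$$
Expand the exponential in the numerator in powers of $t^{-1/2}$. The terms of order at most $k$ vanish because $g\perp\mathcal P_k$. Since $\omega$ has compact support, $\phi(t)=O(t^{-k-1})$, with a constant that may depend on $\omega$ and $g$.

Monotonicity now forces $(2+t)(\log\phi)'\le-(k+1)$ for all $t>0$. Integrating over $(0,h]$ finishes the proof. ∎

**Lemma 2.4.** *Let $G$ be a Borel function on $\mathbb R^d$ whose values are positive semidefinite $s\times s$ matrices of trace at most 1. Let $\tau>0$, let $L$ and $J\ge2+2\log s$ be positive integers, and put $h=\tau/(LJ)$. Then*
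$$P_\tau G=\sum_{i=1}^{LJ}P_{t_i}\big[(P_h\Phi_i)^2\big]+G',$$
*where $0\le t_i\le\tau$, the $\Phi_i$ are symmetric matrix functions with $|\Phi_i|\le1$, and $G'\succeq0$ has trace at most $2^{-L}$.*

**Proof.** Put $\operatorname{Ent}(A)=\operatorname{tr}(A\log A)$. If $A\succeq0$ has trace at most 1, then $-1-\log s\le\operatorname{Ent}(A)\le0$.

For scalars, $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Apply this to the eigenvalues of $A$ and $B$, weighted by the squared inner products of their eigenvectors. When the range of $A$ lies in that of $B$, we obtain
$$\operatorname{tr}(A\log A-A\log B-A+B)\ge|\sqrt A-\sqrt B|^2.$$
For a random $A$ and $B=\mathbb EA$, it follows that
$$\operatorname{tr}\big(\mathbb EA-(\mathbb E\sqrt A)^2\big)=\mathbb E|\sqrt A-\mathbb E\sqrt A|^2\le\mathbb E|\sqrt A-\sqrt B|^2\le\mathbb E\operatorname{Ent}(A)-\operatorname{Ent}(B).$$

Let $F_j=P_{jh}G$ and $E_j=F_{j+1}-(P_h\sqrt{F_j})^2$. The matrix $E_j$ is a variance, so $E_j\succeq0$. The last display gives
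$$\operatorname{tr}E_j\le P_h\operatorname{Ent}(F_j)-\operatorname{Ent}(F_{j+1}).$$
Now write
$$P_{Jh}G=\frac1J\sum_{j=0}^{J-1}P_{(J-1-j)h}\big[(P_h\sqrt{F_j})^2\big]+\frac1J\sum_{j=0}^{J-1}P_{(J-1-j)h}E_j.$$
The entropy bounds telescope. The last term is therefore positive semidefinite with trace at most $(1+\log s)/J\le\frac12$.

Apply $P_{Jh}$ again, and decompose $P_{Jh}$ of this remainder in the same way. By homogeneity the trace bound halves at each round. After $L$ rounds we have the assertion. ∎

**Proposition 2.5.** *Let $\mathcal K$ be a compact subset of the unit ball of a Euclidean space, with a representation of size $2S$. Let $F:\mathbb R^d\to\mathcal K$ be Borel, and let $\tau,\delta\in(0,1/2)$. There is an integer $k_0=(\tau^{-1}\log(S/\delta))^{O(1)}$, depending only on $S,\tau,\delta$, and there are a polynomial map $q$ and a polynomial $w\ge0$ of degree at most $k_0$, such that*
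$$\|q-P_{2\tau}F\|_{L^2(\nu_0)}\le\delta,\qquad\int w\,d\nu_0\le\delta,$$
$$\operatorname{dist}(\ell(q),\mathcal K)\le\ell(w)\quad\text{for all }\ell\in\mathcal E_k,\ k\ge k_0.$$
*The polynomial $w$ and the components of $q$ have $\|\cdot\|_*$-norm at most $(Cd/\tau)^{2k_0}$.*

**Proof.** *Step (i). We normalize the representation.* Let $\mathcal L$ be the range of $\mathcal A$. Since $\mathcal K$ contains no line, $v=\pi(\mathcal A(v,u))$ for an affine map $\pi$ on $\mathcal L$. Lifting a finite $\delta/2$-net of $\mathcal K$ gives a finitely valued Borel function $G:\mathbb R^d\to\mathcal L$ with $G\succeq0$ and $|\pi(G)-F|\le\delta/2$.

Append to each $A\in\mathcal L$ the diagonal entry $\Lambda-\operatorname{tr}A$, where $\Lambda>\max\operatorname{tr}G$. The set $\Sigma=\{A\in\mathcal L:A\succeq0\}$ is now compact. It contains the values of $G$, and $\pi(\Sigma)\subset\mathcal K$.

Replace $\mathcal L$ by the affine hull of $\Sigma$, and restrict all matrices to the range of a relative interior point of $\Sigma$. They then have order $s\le2S+1$, and $\Sigma$ contains a positive definite matrix. After a congruence, the determinant on $\Sigma$ is maximal at $I$. The first-order condition gives $\operatorname{tr}A\le s$ on $\Sigma$.

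If $E$ is a direction of $\mathcal L$ with $|E|\le1$, then $I\pm E\in\Sigma$. Since $\pi(\Sigma)$ lies in the unit ball, $\pi$ is 1-Lipschitz on $\mathcal L$.

*Step (ii). We approximate $P_\tau G$ in $L^2(\omega)$, where $\omega=\nu_0*\mathcal N_\tau$.* Let $J=\lceil2+2\log(2S+1)\rceil$. Choose $L=O(\log(S/\delta))$ so that
$$\eta:=(2S+1)(2LJ+1)2^{-L}\le\delta/6.$$
Apply Lemma 2.4 to $G/s$, and put $B_i=P_h\Phi_i$. Let $U_i$ and $V_i$ be the entrywise projections of $B_i$ onto $\mathcal P_{k_1}$ and $\mathcal P_{k_2}$ in $L^2(\omega_{t_i})$, with $k_1\le k_2$ chosen below. In the next three displays we drop $i$ and take norms with respect to $\omega_{t_i}$.

This measure is $\frac12$-strongly log-concave. Lemma 2.3 and (9) give
$$\|U-B\|_2\le e^{-hk_1/5},\qquad\|V-B\|_2\le e^{-hk_2/5},\qquad\|V-B\|_4\le C_3^{k_2},$$
with a universal $C_3\ge e$. Put $\theta=h/(20\log C_3)$. By Hölder's inequality and (9),
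$$\|U(V-B)\|_2\le\|U\|_{4/\theta}\,\|V-B\|_2^{1-\theta}\,\|V-B\|_4^\theta\le(C/h)^{k_1}e^{-hk_2/20}.$$
Take $k_1=\lceil5L/h\rceil$ and $k_2=\lceil20h^{-1}(L+k_1\log(C/h))\rceil$. Since $|B|\le1$, we obtain
$$\|UV-B^2\|_2\le2^{1-L},\qquad\|U-V\|_2\le2^{1-L}.$$
Using two different degrees is what makes the product accurate in $L^2$, and not only in $L^1$.

Define
$$G_1=\frac s2\sum_iP_{t_i}(U_iV_i+V_iU_i).$$
Then $\|G_1-P_\tau G\|_{L^2(\omega)}\le\eta$. Let $G_2$ be the pointwise orthogonal projection of $G_1$ onto $\mathcal L$, which is again a polynomial. Since $P_\tau G$ takes values in $\mathcal L$, both $E:=G_2-G_1$ and $G_2-P_\tau G$ have $L^2(\omega)$-norm at most $\eta$.

Set
$$w_0=s\sum_iP_{t_i}|U_i-V_i|^2+\eta+\frac{|E|^2}\eta,\qquad w=2P_\tau w_0,\qquad q=P_\tau\pi(G_2),$$
and $k_0=2(k_1+k_2)$. Then $\int w\,d\nu_0=2\int w_0\,d\omega\le6\eta\le\delta$. Also $\|q-P_{2\tau}F\|_{L^2(\nu_0)}\le\eta+\delta/2\le\delta$.

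*Step (iii). We prove the distance bound.* For a unit vector $\xi$,
$$\xi\cdot G_2\xi+w_0=s\sum_iP_{t_i}\Big[\tfrac14|(U_i+V_i)\xi|^2+|U_i-V_i|^2-\tfrac14|(U_i-V_i)\xi|^2\Big]+\Big[\eta+\xi\cdot E\xi+\frac{|E|^2}\eta\Big].$$
Each bracket is a nonnegative quadratic function of the entries of $U_i,V_i$ or $E$. It is therefore a sum of squares of polynomials in $z$. So is $w_0$, and by (10) the operators $P_t$ preserve sums of squares and their degrees.

Thus $A=\ell(P_\tau G_2)\in\mathcal L$ and $c=\ell(P_\tau w_0)\ge0$ satisfy $A+cI\succeq0$. Hence $A'=(A+cI)/(1+c)$ belongs to $\Sigma$, and
$$\ell(q)=\pi(A)=\pi(A')+c\,\big(\pi(A')-\pi(I)\big).$$
This point is within $2c=\ell(w)$ of $\mathcal K$.

*Step (iv). We bound the coefficients.* Each polynomial in question equals $P_\tau p$ for some $p\in\mathcal P_{k_0}$ with $\|p\|_{L^1(\omega)}\le2$. By (9), (1) and Markov's inequality, there is $y_0$ with $|y_0|\le2\sqrt d$ and $P_\tau(p^2)(y_0)\le C^{k_0}$.

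By (10), the Taylor coefficients of $P_\tau p$ at $y_0$ are at most $(C/\tau)^{k_0/2}$. There are at most $(d+1)^{k_0}$ of them, and $\|(z-y_0)^\beta\|_*\le(1+2\sqrt d)^{k_0}$. The bound follows. ∎

### 2.5 Proofs of the theorems

From now on, put
$$\tau=\varepsilon^2,\qquad R=5S/\varepsilon,\qquad\delta=e^{-N}R^{-5},\qquad\bar y=y\,\mathbf 1_{\{|y|\le S/\varepsilon\}}.$$
For $\Psi\in\mathcal C$, assumption (A) gives
$$\int|y-\bar y|^2d\nu\le5\varepsilon^2,\qquad\int|\Psi(y)-\Psi(\bar y)|\,d\nu\le10\varepsilon^2d. \tag{11}$$

Let $Y\sim\nu$, and let $\tilde Y$ be $Y$ plus independent noise of law $\mathcal N_{2\tau}$. Define $Qu(v)=\mathbb E[u(Y)\mid\tilde Y=v]$ and $\mathcal M=P_{2\tau}Q$. Then $\mathcal Mu(Y)=\mathbb E[u(Y')\mid Y]$, where $Y'$ is a conditionally independent copy of $Y$ given $\tilde Y$. So $\mathcal M$ is a self-adjoint Markov operator on $L^2(\nu)$, and
$$\|\mathcal M\,\mathrm{id}-\mathrm{id}\|^2_{L^2(\nu)}\le\mathbb E|Y'-Y|^2\le8\varepsilon^2d. \tag{12}$$

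**Lemma 2.6.** *There is a universal $C_1$ such that the following holds with $k=\lceil N^{C_1}\rceil$. Let $\Psi\in\mathcal C$, and let $u:\mathbb R^d\to\mathbb R^d$ be Borel with $|u|\le R$. There are $Z\in\mathcal P_k^d$ and $p,w\in\mathcal P_k$, with $w\ge0$ and coefficient norms at most $\exp(N^{O(1)})$, such that*
$$\|Z-\mathcal Mu\|_{L^2(\nu)}\le\delta,\qquad\int w\,d\nu\le\delta,\qquad\int p\,d\nu\le\int\Psi(u)\,d\nu+3\varepsilon d.$$
*Moreover, for each $\ell\in\mathcal E_k$ there is a point $y_\ell$ with*
$$|y_\ell|\le R,\qquad|y_\ell-\ell(Z)|\le\ell(w),\qquad\Psi(y_\ell)\le\ell(p). \tag{13}$$

**Proof.** The compact convex set
$$\mathcal K=\{(y,t):|y|\le R,\ \Psi_1(y)\le t\le3SR^2\}$$
has a representation of size $S+d+2\le2S$, and lies in the ball of radius $4SR^2$. It contains the values of $F=Q(u,\Psi_1(u))$.

Rescale $\mathcal K$ into the unit ball and apply Proposition 2.5 with accuracy $\delta/(4S^2R^2)$. The logarithm of the inverse accuracy is $O(N)$, so $k_0=N^{O(1)}$. Scale back, write $q=(Z,p_0)$, and put $p=p_0+w+\varepsilon d$.

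The integral bounds follow from $\nu\le S\nu_0$ and the invariance of $\nu$ under $\mathcal M$. For (13), let $(y_\ell,t)$ be the point of $\mathcal K$ nearest to $\ell(q)$. ∎

**Proof of Theorem 2.1.** We may assume that $D(\Psi)>-\infty$.

*Step (i). We construct a polynomial dual potential.* Apply Lemma 2.6 with $u(y)=\bar y$. By (11) and (12), $\|Z-\mathrm{id}\|^2_{L^2(\nu)}\le C\varepsilon^2d$. By (13),
$$|\ell(z)-y_\ell|\le|\ell(z-Z)|+\min\{\ell(w),\,|\ell(z)|+R\}.$$
For $a,b\ge0$ we have $\min\{a,b\}^2\le R^3a+R^{-6}b^4$. It follows that $|\ell(z)-y_\ell|^2\le\ell(r)$, where
$$r=2|z-Z|^2+2R^3w+16R^{-6}(|z|^4+R^4),\qquad\int r\,d\nu\le C\varepsilon^2d.$$

For any $x$, Young's inequality, (4) and (13) give
$$\begin{aligned}2x\cdot\ell(z)&\le2x\cdot y_\ell+\varepsilon|x|^2+\varepsilon^{-1}\ell(r),\\ 2x\cdot y_\ell&\le2\ell(p)+2\Psi^*(x)-\alpha|y_\ell-T_\Psi(x)|^2,\\ \alpha|y_\ell-T_\Psi(x)|^2&\ge\tfrac\alpha2|\ell(z)-T_\Psi(x)|^2-\ell(r).\end{aligned}$$
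Put $a(x)=(1-\varepsilon)|x|^2-2\Psi^*(x)$ and $f=|z|^2-2p-(1+\varepsilon^{-1})r\in\mathcal P_{2k}$. Then $\|f\|_*\le\exp(N^{O(1)})$, and for all $x$ and all $\ell\in\mathcal E_k$,
$$\ell(|x-z|^2)\ge a(x)+\ell(f)+\frac\alpha2|\ell(z)-T_\Psi(x)|^2. \tag{14}$$
The integral bounds above and (11) give
$$\int a\,d\mu+\int f\,d\nu\ge D(\Psi)-C\varepsilon d. \tag{15}$$

*Step (ii). We replace $f$ by an element of $\mathcal H$.* Let
$$\Theta(x,z)=|x-z|^2-\frac\alpha2|z-T_\Psi(x)|^2-a(x).$$
For point evaluations, (14) says that $\Theta\ge f(z)$.

We need a second lower bound for large $z$. Taking $y=0$ in (4) gives $2\Psi^*\ge\alpha|T_\Psi|^2$. Strong monotonicity of $\partial\Psi$ gives $\alpha|T_\Psi(x)|\le|x|+2S$. Hence
$$-\Theta\le\alpha|x-T_\Psi(x)|^2+a(x)\le2|x|^2+2\alpha|x||T_\Psi(x)|\le6|x|^2+2S^2=:b(x).$$

For an integer $m$, define
$$\chi(z)=e^{-|z|^2/(2d)}\sum_{j=0}^m\frac1{j!}\Big(\frac{|z|^2}{2d}\Big)^j\in[0,1].$$
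Average the two lower bounds for $\Theta$ with weights $\chi$ and $1-\chi$, and use $b\le R^4+R^{-4}b^2$. With $g=\chi\,(f+R^4)$ and $a_1=a-R^4-R^{-4}b^2$, this gives
$$|x-z|^2\ge a_1(x)+g(z)+\frac\alpha2|z-T_\Psi(x)|^2. \tag{16}$$

The Chernoff bound for a Poisson variable gives $1-\chi\le(4/5)^me^{|z|^2/(8d)}$. Also
$$|f+R^4|\le\|f+R^4\|_*(1+|z|^2)^k\le\exp(N^{O(1)})\,e^{|z|^2/(8d)}.$$
By (1) and (A), some $m=N^{O(1)}$ makes $\int(1-\chi)|f+R^4|\,d\nu\le\varepsilon$. Since $R^{-4}\int b^2d\mu\le C\varepsilon$, (15) yields
$$\int a_1\,d\mu+\int g\,d\nu\ge D(\Psi)-C\varepsilon d. \tag{17}$$

The function $g$ is $e^{-|z|^2/(2d)}$ times a polynomial of degree $N^{O(1)}$ and coefficient norm at most $\exp(N^{O(1)})$. By (2), $\|g\|_{\mathcal H}\le\exp(N^{O(1)})$. We choose $C_0$ so that $\|g\|_{\mathcal H}^2/(4\lambda)\le\varepsilon$.

*Step (iii). We conclude.* Put $z=T(x)$ in (16) and integrate. Then (3) and (17) give (7).

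Since $\inf M_\lambda\le M_\lambda(T^*)=W_2^2$, a near-minimizer satisfies $\frac\alpha2\|T-T_\Psi\|^2_{L^2(\mu)}\le\Delta(\Psi)+C\varepsilon d$. Together with (5), this gives (8).

For the last assertion, apply (16) and (3) to the empirical measures:
$$\hat M_\lambda(T)\ge\frac1n\sum_i\Big(a_1(X_i)+g(Y_i)+\frac\alpha2|T(X_i)-T_\Psi(X_i)|^2\Big)-\varepsilon-\frac{2\lambda}n.$$
Take expectations, use $\mathbb E\hat M_\lambda(T^*)=W_2^2$, and finish with (17) and (5) as before. ∎

**Proof of Theorem 2.2.** We take $C_1$ from Lemma 2.6, and then take $C_2$ sufficiently large.

*Step (i). Running time.* Problem (6) minimizes a convex quadratic function over $n$ positive semidefinite moment matrices of order at most $(d+1)^k$. The Gaussian moments give a strictly feasible point. On a sublevel set, the penalty bounds the nonnegative diagonal entries, and hence all entries.

The ellipsoid method (Grötschel et al., 1988) therefore solves (6) within $\varepsilon$. Its running time is polynomial in $n$, $(d+1)^k$ and $\log(2+\max_i(|X_i|+|Y_i|))$, and so is the number of digits of the data that it needs. The expected time is $\exp(N^{O(1)})$.

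*Step (ii). Proof of (a) and (b).* Enlarge the probability space so that the pairs $(X_i,Y_i^*)$ are independent draws from an optimal coupling, independent of $(Y_i)$. Let $v^*$ be $\varepsilon$ plus the value of (6) when $\ell_i$ is evaluation at $Y_i^*$. Then $\hat v\le v^*$.

By (1) and (A),
$$\sigma^2:=\sum_{|\beta|\le2k}\int y^{2\beta}d\nu\le\exp(N^{O(1)}).$$
The expected penalty in $v^*$ is at most $2\lambda\sigma^2/n\le\varepsilon$. The fourth moment bounds then give $\mathbb E|v^*-W_2^2|\le C\varepsilon d$.

Write $\bar\ell=\frac1n\sum_i\ell_i$, and write the penalty in (6) as $\lambda e^2$ with $e\ge0$. Then
$$\bar\ell(f)+\lambda e^2\ge\frac1n\sum_if(Y_i)-\|f\|_*e+\lambda e^2\ge\frac1n\sum_if(Y_i)-\varepsilon.$$
By (14) and (15),
$$\mathbb E\hat v\ge D(\Psi)+\frac\alpha2\,\mathbb E\,\frac1n\sum_i|\ell_i(z)-T_\Psi(X_i)|^2-C\varepsilon d.$$
Part (a) follows because $|\hat v-W_2^2|\le(v^*-\hat v)+|v^*-W_2^2|$. Part (b) follows from the same display and (5), because the construction of $\hat T$ gives
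$$\mathbb E\|\hat T-T^*\|^2_{L^2(\mu)}=\mathbb E\,\frac1n\sum_i|\ell_i(z)-T^*(X_i)|^2.$$

*Step (iii). Preparations for (c).* Norms and inner products of functions are now those of $L^2(\nu)$. The pair $(Y,Y')$ is Gaussian with correlation $(1+2\tau)^{-1}$, so $\mathcal Mh_\beta=(1+2\tau)^{-|\beta|}h_\beta$. Define $H\in\mathcal P_k^d$ by
$$\langle H,v\rangle=\frac1n\sum_iX_i\cdot\ell_i(v)\qquad\text{for all }v\in\mathcal P_k^d. \tag{18}$$
Then $\hat T^-$ is the pointwise projection of $\mathcal MH$ onto the ball of radius $2S/\varepsilon$.

Choose $\Gamma=\exp(N^{O(1)})$ so that it bounds the coefficient norms in Lemma 2.6, and so that $\||v|^2\|_*\le\Gamma\|v\|^2$ on $\mathcal P_k^d$. Put
$$\zeta=\Gamma\max_{|\beta|\le2k}\Big|\bar\ell(z^\beta)-\int y^\beta d\nu\Big|.$$
Since $\lambda e^2\le\hat v$, we have $\mathbb E\zeta^2\le C\Gamma^2(d/\lambda+\sigma^2/n)\le\delta^2$.

Take $v=H$ in (18), and use $\bar\ell(|H|^2)\le(1+\zeta)\|H\|^2$. This gives $\|H\|^2\le(1+\zeta)\frac1n\sum_i|X_i|^2$, so $\mathbb E\|H\|\le C\sqrt d$.

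Finally, let $X_*=\max_i|X_i|$. Since $|\nabla\Psi(y)|\le|y|+2S$, (1) gives $\mathbb EX_*^2\le CS^2\log n$.

*Step (iv). Proof of (c).* For Borel $u$ with $|u|\le R$, define
$$\mathcal J(u)=\langle\mathcal MH,u\rangle-\int\Psi(u)\,d\nu.$$
Take $Z,p,w$ from Lemma 2.6 for this $u$. By (18) and (13),
$$\langle\mathcal MH,u\rangle\le\frac1n\sum_iX_i\cdot\ell_i(Z)+\delta\|H\|\le\frac1n\sum_i\Psi^*(X_i)+\bar\ell(p)+X_*\bar\ell(w)+\delta\|H\|.$$
Therefore
$$\mathcal J(u)\le\frac1n\sum_i\Psi^*(X_i)+3\varepsilon d+(1+X_*)(\delta+\zeta)+\delta\|H\|. \tag{19}$$
The right side does not depend on $u$, so $u$ may depend on the data. Its expectation is at most $\int\Psi^*d\mu+C\varepsilon d$, because $e^{-N}\sqrt{\log n}\le C$.

On the other hand,
$$2(1+2\tau)\langle\mathcal MH,\mathrm{id}\rangle=\frac2n\sum_iX_i\cdot\ell_i(z)\ge\frac1n\sum_i|X_i|^2+\bar\ell(|z|^2)-\hat v.$$
Here $\mathbb E\hat v\le W_2^2+C\varepsilon d$, and $W_2^2=D(\Psi)$ because $\Psi$ is optimal. Taking expectations and using (11), we obtain
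$$\mathbb E\,\mathcal J(\bar y)\ge\int\Psi^*d\mu-C\varepsilon d. \tag{20}$$

Let $v=(\hat T^--\nabla\Psi)\mathbf 1_{\{|y|\le S/\varepsilon\}}$. For $|y|\le S/\varepsilon$, the point $\nabla\Psi(y)$ lies in the ball onto which we project. Hence $|\bar y+v|\le R$ and $(\mathcal MH-\nabla\Psi)\cdot v\ge|v|^2$. Since $\nabla\Psi$ is 1-Lipschitz,
$$\mathcal J(\bar y+v)-\mathcal J(\bar y)\ge\langle\mathcal MH-\nabla\Psi,v\rangle-\tfrac12\|v\|^2\ge\tfrac12\|v\|^2.$$
By (19) and (20), $\mathbb E\|v\|^2\le C\varepsilon d$.

For $|y|>S/\varepsilon$ we have $|\hat T^--\nabla\Psi|\le4|y|$. By (11), this region contributes at most $80\varepsilon^2$. The Wasserstein bound follows by evaluating both maps at the same Gaussian point. ∎

## 3 A LOWER BOUND FOR THE WEIGHT

The following example shows that the weight in Theorem 2.1 cannot be made polynomial by tuning the bandwidth.

**Theorem 3.1.** *Let $m$ be a sufficiently large even integer, $d=m2^m$ and $S=d^2$. Let $\nu$ be standard Gaussian. There are a measure $\mu$ with a density, satisfying (A), and a function $\Psi\in\mathcal C$ with $D(\Psi)\ge d/200$, such that for the Gaussian kernel $e^{-|y-y'|^2/(2\sigma^2)}$ of any bandwidth $\sigma$,*
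$$\inf_TM_\lambda(T)\le1\qquad\text{whenever }\lambda\le d^{m/40}.$$

**Proof.** *Step (i). Construction.* By the Gilbert–Varshamov bound, there is a binary linear code of length $m$ and dimension $m/2$ whose dual has minimum distance at least $m/10$. Regard its words as sign vectors, and split the $d$ coordinates into $2^m$ blocks of length $m$.

Let $\xi$ consist of independent uniform codewords, one in each block. Let $\mu$ be the law of $(\xi_i|Y_i|)_{i\le d}$, where $Y\sim\nu$ is independent of $\xi$. The support $\mathcal U$ of $\mu$ is a union of orthants. Put
$$\Psi(y)=\sup_{x\in\mathcal U}\Big(x\cdot y-\frac{|x|^2}2\Big)=\frac12\sum_{\text{blocks }B}\ \max_{\text{codewords }c}\ \sum_{i\in B}(c_iy_i)_+^2.$$
We have $0\le\Psi\le|y|^2/2$. Introducing upper bounds for the $2d$ quantities $(\pm y_i)_+^2$ represents the epigraph with size $8d+2^{3m/2}+1\le S$.

*Step (ii). The dual value.* On $\mathcal U$ we have $\Psi^*\le|x|^2/2$, so $D(\Psi)\ge\int\operatorname{dist}(y,\mathcal U)^2d\nu$.

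For a standard normal variable $Y_1$, $\mathbb Ee^{-12(Y_1)_-^2}=3/5$. By a union bound over codewords, the probability that a block contributes at most $m/100$ to the squared distance is at most
$$\big(\sqrt2\cdot\tfrac35\,e^{0.12}\big)^m\le0.96^m\le\tfrac12.$$
Hence $D(\Psi)\ge d/200$.

*Step (iii). The discrepancy.* The kernel is a product of one-dimensional factors. For given signs $\xi_i,\xi_i'$, the average of one factor over the two absolute values is $a+b\,\xi_i\xi_i'$, where $0\le b\le a$ and $a+b\le1$. Therefore
$$\gamma^2(\mu,\nu)=\sum_{\emptyset\ne I\subset\{1,\dots,d\}}a^{d-|I|}b^{|I|}\Big(\mathbb E\prod_{i\in I}\xi_i\Big)^2.$$
The expectation is 1 if every block of $I$ is a dual codeword, and 0 otherwise. So $\gamma^2(\mu,\nu)$ is at most the probability that a random set $I$ is nonempty and has this property, when each index is included independently with probability $\theta=b/(a+b)\le\frac12$.

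If $\theta\le d^{-1/2}$, a union bound over blocks and nonzero dual words gives the bound $d^{2-m/20}$.

If $\theta>d^{-1/2}$, condition on all but one index of each block. At most one choice for the remaining index produces a dual word. This gives the bound $(1-\theta)^{2^m}\le\exp(-2^{m/2}/\sqrt m)$.

For large $m$, both bounds are at most $d^{-m/40}$. Thus $M_\lambda(\mathrm{id})\le1$. ∎

For a small fixed $\varepsilon$, inequality (7) therefore requires $\log\lambda\ge c(\log d)^2$, and Theorem 2.1 shows that $\log\lambda=(\log d)^{O(1)}$ suffices when $S=d^{O(1)}$.

## 4 CONCLUSION

Under assumption (A), a fixed kernel penalty of quasi-polynomial weight is as accurate, up to a fixed error per coordinate, as the best convex potential of polynomial semidefinite size and growth. Its semidefinite form computes the transport cost to that accuracy from unpaired samples. It also computes the transport maps, under the convexity or smoothness conditions of Theorem 2.2.

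The exponents are large, and Algorithm 1 is not meant as a practical solver. Theorem 2.1 concerns near-minimizers and does not say that gradient descent finds them. The bounds are informative only when some potential in $\mathcal C$ has a small duality gap. It remains to find the best power of $\log S$ and to treat costs other than the quadratic one.

## REFERENCES

Amos, B., Xu, L. and Kolter, J. Z. (2017). Input convex neural networks. *Proc. ICML*.

arXiv:2612.27425. Learning a distribution can be exponentially easier than learning its score. Appendix H.

arXiv:2612.35578. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.

arXiv:2612.44755. Gaussian-rate polynomial approximation for strongly log-concave measures.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44:375–417.

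Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248.

De Pascale, L., Nenna, L. and Pinheiro, I. (2026). Moment approximations in optimal transport: geometric estimates and a semiclassical limit. arXiv:2611.24688.

Divol, V., Niles-Weed, J. and Pooladian, A.-A. (2022). Optimal transport map estimation in general function spaces. arXiv:2212.03722.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.*, 13:723–773.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hopkins, S. B., Kothari, P. K., Potechin, A., Raghavendra, P., Schramm, T. and Steurer, D. (2017). The power of sum-of-squares for detecting hidden structures. arXiv:1710.05017.

Khoo, Y. and Tang, T. (2025). Convex relaxation approaches for high-dimensional optimal transport. arXiv:2511.13847.

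Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*; arXiv:2107.09496.

Kothari, P. K. and Lin, A. D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Lee, J. R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC*.

Makkuva, A., Taghvaei, A., Oh, S. and Lee, J. D. (2020). Optimal transport mapping via input convex neural networks. *Proc. ICML*.

Mula, O. and Nouy, A. (2022). Moment-SoS methods for optimal transport problems. arXiv:2211.10742.

Muzellec, B., Vacher, A., Bach, F., Vialard, F.-X. and Rudi, A. (2021). Near-optimal estimation of smooth transport maps with kernel sums-of-squares. arXiv:2112.01907.

Saito, T. and Nakano, Y. (2024). Solving Monge problem by Hilbert space embeddings of probability measures. arXiv:2412.03478.

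Taghvaei, A. and Jalali, A. (2019). 2-Wasserstein approximation via restricted convex potentials with application to improved training for GANs. arXiv:1902.07197.
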